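# The Price of Statelessness in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Some federated learning (FL) algorithms, such as FedProx, keep only a shared model between rounds. Others, such as FedPi, keep a variable for every user. When users are available at random, the second kind converges linearly, and it is natural to ask whether a better algorithm could do so without the extra state. We determine how much state is needed. Consider $m$ users and any protocol that carries $S$ bits from one round to the next, with unlimited computation and communication inside each round. We prove that after $N\gg m$ user participations, its error obeys the Cramér–Rao bound of an *infinite* population, including the leading constant, as long as $SN\ll m^2$. This holds although the protocol has seen the complete data of a typical user many times. FedProx attains the bound for mean estimation, and the threshold $m^2/S$ is sharp up to a constant factor. Thus, under random sampling, any variance reduction within $K$ epochs requires order $m/K$ bits of state.

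## 1 Introduction

In federated learning (FL), a server trains a model on data that stay with their owners. Malekmohammadi, Shaloudegi, Hu and Yu [1] showed that FedAvg [2], FedProx [3], FedSplit [4] and their own FedPi and FedRP are instances of one operator splitting scheme. Their scheme contains two families. In FedAvg, FedProx and FedRP, all users start each round from a common model, and exact convergence generally requires a vanishing step size. In FedSplit and FedPi, as in SCAFFOLD [5], each user has its own correction variable and a constant step size suffices.

The distinction matters because cross-device systems have very many users, cannot choose who is available, and avoid per-user state [6]. Considerable effort has therefore gone into improving the first family, through adaptive server updates [7], shared control variates [8] and Anderson acceleration [1]. Can any such method match the second family? The same question arises for finite sums, where SAGA [9] achieves variance reduction with a table and SVRG [10] achieves it with ordered passes through the data.

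Existing lower bounds do not settle this question. The minimal lifting theorems [11–13] count the vectors in exact fixed-point schemes built from linear operations and operator evaluations. The bias bounds of [14] concern fixed local filters under full participation. The finite-sum lower bounds of [15, 16] hide the index of the sampled function. Closest to our work is the random-query model of Raz and Zhan [17], in which an $S$-bit algorithm receives $N$ random coordinates of an $m$-bit input together with their indices. They proved that $SN\gtrsim m^2$, up to logarithms, is necessary to compute parity or majority with zero error. Dinur [18] extended this to bounded error. These theorems concern exact answers, whereas in optimization the issue is whether the mean squared error can improve on $1/N$ at all.

Our main result (Theorem 1) is that it cannot, even by a constant factor, until $N$ is of order $m^2/S$. The protocol may know the identities and the entire losses of the available users, and may process them in any way. The bound holds for every distribution on a finite family of smooth strongly convex losses, and its constant is the classical asymptotic covariance. We deduce a $1/\sqrt N$ lower bound for Lipschitz convex losses (Theorem 2). We also give an $S$-bit protocol that computes an exact average just beyond the threshold (Theorem 3).

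Section 2 defines the model. Section 3 states the results and compares the algorithms. Section 4 proves the main lower bound, and Sect. 5 concludes.

## 2 Background

There are $m\ge2$ users with losses $f_i:\mathbb R^d\to\mathbb R$. The goal is to find the minimizer $w_\star$ of

$$f(w):=\frac1m\sum_{i=1}^m f_i(w).\tag{1}$$

We write $|\cdot|$ for the Euclidean norm and $\mathsf P^\eta_{f_i}(w)=\operatorname{argmin}_z\{f_i(z)+|z-w|^2/(2\eta)\}$ for the proximal map. The letters $C$ and $c$ denote positive constants that may change from line to line.

Training lasts $R$ rounds. In each round each user is available with probability $q\in(0,1/2]$, independently of everything else. Put

$$N:=qmR,\qquad N_{\rm eff}:=m+\frac{N}{1-q}.\tag{2}$$

Then $N$ is the expected number of participations and $N/m$ is the number of epochs. We always assume $N\ge m$.

**Definition 1** An *$S$-bit protocol*, $S\ge1$, has a state with at most $2^S$ values, initially independent of the losses. In each round, the new state is an arbitrary function of the old state, the round number, a random seed, and the identities and complete losses of the available users. The output $\hat w$ is a function of the final state and the seed. The seed is independent of the losses and of the availability.

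The state includes everything retained between rounds, whether by the server or by the users. Inside a round, the definition permits any selection among the available users, any local solver and any number of messages. With $B$-bit numbers, FedAvg, FedProx and FedRP have $S=O(dB)$. Server momentum and adaptive updates keep this order, and Anderson acceleration with memory $\tau$ raises it to $O(\tau dB)$. FedPi has $S=O(mdB)$.

**Mean estimation example**

The simplest least-squares instance of (1) is

$$f_i(w)=\tfrac12(w-x_i)^2,\qquad x_i\in\{-1,1\},\qquad w_\star=\frac1m\sum_ix_i.\tag{3}$$

After $O(m\log m)$ participations every user has appeared with high probability. From then on, any error is due to what the protocol has failed to remember.

## 3 Federated Learning with Bounded State

We first record two standard upper bounds, one for each family. We then locate the transition between them.

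### 3.1 FedProx as a Small-State Protocol

In each round FedProx averages $\mathsf P_{f_i}^{\eta_t}(w)$ over the $n_t$ available users, starting from $w=0$. Take $\eta_t=n_t/(n_1+\dots+n_{t-1})$. Empty rounds are skipped, and $\eta_t=\infty$ in the first nonempty round.

**Proposition 1** *On problem (3), this protocol uses $O(\log(mR))$ bits and satisfies $\mathbb E(\hat w-w_\star)^2\le(1-q)/N+C/N^2$.*

*Proof* Since $\mathsf P^\eta_{f_i}(w)=(w+\eta x_i)/(1+\eta)$, the iterate is the mean of $x_i$ over all participations so far. Two counters determine it. Given that there are $n\ge1$ participations, they form a uniform $n$-subset of the $M=mR$ user–round pairs. The conditional mean squared error is therefore at most $(1/n-1/M)M/(M-1)$. Now $n$ is binomial with mean $N$, and $1/n\le1/(n+1)+3/((n+1)(n+2))$. Hence $\mathbb E[1/n;\,n\ge1]\le1/N+3/N^2$. Finally, $1/M=q/N$ and $\Pr(n=0)\le e^{-N}$. □

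### 3.2 FedPi as a Large-State Protocol

In the sampled form of FedPi (see [19, 20]), user $i$ stores $u_i$ and the server stores the mean $\bar u$. Each available user performs

$$u_i\leftarrow u_i+\mathsf P^\eta_{f_i}(2\bar u-u_i)-\bar u .\tag{4}$$

**Proposition 2** *Let each $f_i$ be $\mu$-strongly convex and $L$-smooth. Put $\kappa=L/\mu$ and $\eta=1/\sqrt{\mu L}$, and start from $u=0$. Then*

$$\mathbb E|\bar u-w_\star|^2\le\exp\Big(-\frac{N}{m(\sqrt\kappa+1)}\Big)\,\frac1m\sum_i|w_\star-\eta\nabla f_i(w_\star)|^2 .$$

*Proof* The reflector $2\mathsf P^\eta_{f_i}-\mathrm{id}$ has Lipschitz constant $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [21], and $u\mapsto(2\bar u-u_i)_i$ is an isometry. The update (4), applied to all users, is the average of the identity and the composition of these maps. It therefore contracts by $\sqrt\kappa/(\sqrt\kappa+1)$. Its fixed point is $u_i^\star=w_\star-\eta\nabla f_i(w_\star)$, whose mean is $w_\star$. Updating each user with probability $q$ multiplies $\mathbb E\sum_i|u_i-u^\star_i|^2$ by at most $1-q/(\sqrt\kappa+1)$. □

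On problem (3) the error is at most $e^{-N/(2m)}$.

### 3.3 Bounded State as an Infinite Population

Let $\mathcal D$ be a distribution on a finite family of strongly convex, three times continuously differentiable functions $\varphi:\mathbb R^d\to\mathbb R$. Let $w^\circ$ minimize $\mathbb E\varphi$, and put

$$A=\mathbb E\nabla^2\varphi(w^\circ),\qquad\Sigma=\operatorname{Cov}\nabla\varphi(w^\circ).$$

Draw $f_1,\dots,f_m$ independently from $\mathcal D$, once, before training. The target remains the minimizer $w_\star$ of the realized objective (1).

**Theorem 1** *There is a constant $C$, depending only on $\mathcal D$, such that every $S$-bit protocol satisfies, for every unit vector $v$,*

$$\mathbb E\langle v,\hat w-w_\star\rangle^2\ \ge\ \frac{v^\top A^{-1}\Sigma A^{-1}v-C\,(SN/m^2)^{1/5}}{N_{\rm eff}}.\tag{5}$$

*The same bound holds, with $N_{\rm eff}=m+N$, if the protocol instead receives $N$ independent uniformly chosen users, one per round.*

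The proof is in Sect. 4. The matrix $A^{-1}\Sigma A^{-1}$ is the asymptotic covariance of averaged stochastic gradient descent on fresh samples [22]. Thus, for $m\ll N\ll m^2/S$, no protocol benefits from meeting the same users in different rounds.

For (3) with uniform signs we have $A=\Sigma=1$. In this range of $N$, Proposition 1 therefore shows that FedProx is minimax optimal among all $S$-bit protocols up to a factor $1+o(1)$, provided that its two counters fit in $S$ bits.

The exact constant in (5) also yields a bound without strong convexity.

**Theorem 2** *There is an absolute $c>0$ with the following property. Suppose $q\ge1/m$ and $(S+\log m)N\le cm^2$. For every $S$-bit protocol with output in $[-1,1]$ there are losses $f_i(w)=z_iw$, $|z_i|\le1$, for which*

$$\mathbb Ef(\hat w)-\min_{|w|\le1}f(w)\ge c/\sqrt N .$$

*Proof* Put $\sigma^2=(1-q)/(100N)$. Suppose that a protocol has expected excess loss at most $\sigma/10$ on all such instances. We use it to estimate the mean $\bar x$ in (3), with uniform signs.

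First spend $100R$ rounds summing $x_i$ over all participations. Divide by $100N$, clip to $[-1,1]$, and call the result $\theta$. The second and fourth moments of a sum of independent variables show that $y=\bar x-\theta$ satisfies $\mathbb Ey^2\le\sigma^2$ and $\mathbb Ey^4\le4\sigma^4$. Then run the given protocol for $R$ further rounds with $z_i=(x_i-\theta)/2$.

The combined protocol uses $S+O(\log m)$ bits, because $R\le N\le m^2$. If $c$ is small, Theorem 1 shows that every estimate of $\bar x$ formed from $(\theta,\hat w)$ has mean squared error at least $0.95\sigma^2$. In particular $\mathbb Ey^2\ge0.95\sigma^2$, and Hölder's inequality gives

$$\mathbb E|y|\ge(\mathbb Ey^2)^{3/2}(\mathbb Ey^4)^{-1/2}\ge0.45\sigma.$$

The excess loss in the second phase is $(y\hat w+|y|)/2$, so $\mathbb E[y\hat w]\le-\sigma/4$. The estimate $\theta-\sigma\hat w/4$ then has mean squared error at most $\sigma^2-\sigma^2/8+\sigma^2/16<0.95\sigma^2$, a contradiction. □

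### 3.4 Exact Averaging as a Sweep

The next result shows that the threshold in Theorem 1 has the right order, with no logarithmic gap, for $\log m\lesssim S\lesssim m/\log m$. The protocol is a pipelined version of blockwise coupon collecting (compare [17]).

**Theorem 3** *Let $m\ge4$, $q\ge1/m$, $S\ge66\log_2m$ and $N\ge C(m^2/S+m\log m)$, where $C$ is a large absolute constant. Some $S$-bit protocol solves every instance of (3) exactly, with probability at least $1-m^{-10}$.*

*Proof* Split the users into batches of size at most $k=\lfloor S/18\rfloor$, and the rounds into stages of length $\lceil1/q\rceil$. Open one new batch at the start of each stage until all $\lceil m/k\rceil$ batches are open. A user is *pending* if its batch is open and it has not been available since the opening. When a pending user appears, add its $x_i$ to a counter. Stop after $\lceil m/k\rceil+\lceil12\ln m\rceil$ stages. This takes $O(m^2/S+m\log m)$ expected participations and at most $m^4$ rounds. The probability that someone is still pending is at most $m^{-11}$.

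It remains to store the pending set. At any fixed round, its law $Q$ is a product law that does not depend on $x$. A user whose batch opened $a$ stages earlier is pending with probability at most $e^{-a}$. Hence

$$\sum_J\sqrt{Q(J)}\le\exp\Big(k\sum_{a\ge0}e^{-a/2}\Big)\le e^{3k}.$$

The sets with $Q(J)<e^{-6k}m^{-30}$ therefore have total probability at most $m^{-15}$. Declare failure if one of them occurs. Otherwise store the index of $J$ among the at most $e^{6k}m^{30}$ remaining sets. Together with the counter and a failure flag, this takes at most $9k+33\log_2m\le S$ bits. A union bound over the rounds finishes the proof. □

With a longer counter, the same sweep averages rounded gradients. It can therefore supply the full gradients used by accelerated gradient descent or SVRG.

### 3.5 Comparison

Table 1 collects the results for problem (3). A state of $S$ bits gives essentially no advantage over FedProx during the first $o(m/S)$ epochs. In the range of $S$ above, it gives the exact answer after $O(m/S)$ epochs.

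**Table 1** State and accuracy for mean estimation

| Protocol | State | Mean squared error or outcome |
|---|---|---|
| FedProx | $O(\log(mR))$ bits | at most $(1-q)/N+O(N^{-2})$ |
| Any protocol, $SN=o(m^2)$ | $S$ bits | at least $(1-o(1))/N_{\rm eff}$ |
| Sweep, $N\gtrsim m^2/S+m\log m$ | $S$ bits | exact with probability at least $1-m^{-10}$ |
| FedPi | one number per user | at most $e^{-N/(2m)}$ |

## 4 A Cramér–Rao Inequality and the Main Proof

We use the covariance argument behind the van Trees inequality [23]. Its communication-constrained versions, such as [24], treat independent noisy samples. Here the observations are noiseless and recur, so a substitute for the score has to be constructed.

As in [17, 18], we compare a run with one in which a user never appears. A protocol can monitor some users and notice their absence, so we give such users weight zero. These weights depend on the data of everyone else. The main step, Lemma 4, shows that this dependence has only a second-order cost.

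### 4.1 Relays

Let $x_1,\dots,x_m$ be independent with law $\alpha$, which has full support on a finite set $\mathcal X$. The symbol $0\notin\mathcal X$ means "absent". A *relay* has $T$ players. Player $t$ receives a fresh vector $\xi_t$ of $m$ independent Bernoulli$(p)$ variables, where $0<p\le1/2$. It sees all earlier messages, and it sees $x$ with $x_i$ replaced by $0$ wherever $\xi_{t,i}=0$. It then publishes a possibly randomized message $\pi_t$ with at most $2^S$ values. Put $\nu=p/(1-p)$. Until Sect. 4.4, constants depend only on $\alpha$.

**Theorem 4** *Let $g:\mathcal X\to[-1,1]$ have mean zero and variance $\sigma^2$, and let $G=\sum_ig(x_i)$. For every integer $1\le k\le m/2$ and every function $\hat G$ of the messages,*

$$\mathbb E(\hat G-G)^2\ge\frac{m(\sigma^2-C\epsilon)}{1+\nu T},\qquad\epsilon:=\frac S{\nu k}+\sqrt{\frac{T(S+k)}m}.\tag{6}$$

We may assume $\epsilon\le1$. The proof uses four lemmas. The first is the pinning argument of [25, 26], combined with the bound on message length. Entropy $H$ and mutual information $I$ are measured in nats.

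**Lemma 1** *There are fixed sets $J_t$ of fewer than $k$ users such that, if player $t$ appends $(\xi_{t,i})_{i\in J_t}$ to its message, then for every $t$,*

$$\sum_{i\ne j}I(\xi_{t,i};\xi_{t,j}\mid x,\pi_{\le t})\le2mS/k.\tag{7}$$

*Proof* Choose the sets in order of $t$. Condition throughout on $x$, the earlier extended messages and the original message of player $t$. Order the users uniformly at random. Let $H_\ell$ be the entropy of the $(\ell+1)$st coordinate of $\xi_t$, given the order and the first $\ell$ coordinates. Let $\Delta_\ell$ be the entropy of a Bernoulli$(p)$ variable minus $H_\ell$.

The numbers $\Delta_0,\dots,\Delta_{m-1}$ are nonnegative and nondecreasing. By the chain rule their sum is at most $S$. Hence $\Delta_k\le S/(m-k)$, and some $\ell<k$ has $\Delta_{\ell+1}-\Delta_\ell\le S/(k(m-k))$. This difference is the mutual information between two further coordinates given $\ell$ random coordinates. Fix a set $J_t$ of size $\ell$ that is no worse than average, and sum over at most $m^2$ pairs. Pairs that meet $J_t$ contribute zero. □

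From now on messages include these bits, so they have at most $2^{S+k}$ values. Later players ignore the added bits.

### 4.2 Likelihood Ratios and Weights

For $x\in(\mathcal X\cup\{0\})^m$, let $h_t(x)$ be the probability of the message $\pi_t$, given $\pi_{<t}$, when the population is $x$. Put $P^t(x)=h_1(x)\cdots h_t(x)$ and $P=P^T$. Dependence on the messages is suppressed. Let $x^i$ and $x^{ij}$ denote $x$ with the indicated entries replaced by $0$. Conditioning on $\xi_{t,i}=0$ gives

$$h_t(x^i)\le h_t(x)/(1-p)\le2h_t(x).\tag{8}$$

Let $\mathcal F_t$ be generated by the actual population $x\in\mathcal X^m$ and by $\pi_{\le t}$. For $i\neq j$, Bayes' rule gives

$$a_{t,i}:=\frac{h_t(x^i)}{h_t(x)}=\frac{\Pr(\xi_{t,i}=0\mid\mathcal F_t)}{1-p},\qquad b_{t,ij}:=\frac{h_t(x^{ij})}{h_t(x)}=\frac{\Pr(\xi_{t,i}=\xi_{t,j}=0\mid\mathcal F_t)}{(1-p)^2}.$$

Both have conditional mean $1$ given $\mathcal F_{t-1}$. The matrix $V_t:=\operatorname{Cov}(\xi_t\mid\mathcal F_t)/(1-p)^2$ satisfies

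$$V_t\succeq0,\qquad V_{t,ij}=b_{t,ij}-a_{t,i}a_{t,j}\quad(i\ne j),\qquad\mathbb E[V_{t,ii}\mid x]\le\nu.\tag{9}$$

For $i\ne j$ define

$$\rho_{t,ij}=\frac{V_{t,ij}}{a_{t,i}a_{t,j}},\qquad D_{t,ij}=\big(\sqrt{b_{t,ij}}-\sqrt{a_{t,i}a_{t,j}}\big)^2,$$

with $\rho_{t,ij}=0$ when its denominator vanishes.

Omitting the time index denotes the whole sequence in time. For a real sequence $\lambda$, put

$$\|\lambda\|_t=\max_{u\le t}|\lambda_1+\dots+\lambda_u|+(\lambda_1^2+\dots+\lambda_t^2)^{1/2},$$

with $\|\lambda\|_0=0$ and $\|\lambda\|=\|\lambda\|_T$. For a sequence of logarithms of ratios of probabilities, we set $\|\lambda\|_t=\infty$ if any of those probabilities vanishes by time $t$. The dependence between users $i$ and $j$ is measured by the nondecreasing process

$$Y^t_{ij}=\|V_{ij}\|_t^2+\sum_{u\le t}D_{u,ij},\qquad Y_{ij}=Y_{ij}^T.$$

**Lemma 2** *We have $\sum_i\mathbb E\|a_i-1\|^2\le C\epsilon^2m$ and $\sum_{i\ne j}\mathbb EY_{ij}\le C\epsilon m\nu T$.*

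*Proof* By Pinsker's inequality and the independence of the coordinates of $\xi_t$,

$$\sum_i\mathbb E(a_{t,i}-1)^2\le2\sum_iI(\xi_{t,i};\pi_t\mid\mathcal F_{t-1})\le2I(\xi_t;\pi_t\mid\mathcal F_{t-1})\le2(S+k).\tag{10}$$

Since $a_{t,i}-1$ is a martingale difference, Doob's inequality proves the first claim.

Relative entropy dominates squared Hellinger distance. Therefore (7) gives $\sum_{i\ne j}\mathbb ED_{t,ij}\le8mS/k$. Also, $V_{t,ij}^2\le16D_{t,ij}$ by (8).

Let $\Gamma_t=\operatorname{Cov}(a_t\mid\mathcal F_{t-1})$. The law of total covariance gives $0\preceq\Gamma_t\preceq\nu\,\mathrm{Id}$. Hence, by (10),

$$\mathbb E\sum_{i,j}\Gamma_{t,ij}^2\le\nu\,\mathbb E\operatorname{tr}\Gamma_t\le2\nu(S+k).$$

For $i\ne j$, the conditional mean of $V_{t,ij}$ given $\mathcal F_{t-1}$ is $-\Gamma_{t,ij}$. Applying Doob's inequality to the centered part and Cauchy–Schwarz to the means yields

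$$\mathbb EY_{ij}\le C\sum_t\mathbb E\big[D_{t,ij}+T\Gamma_{t,ij}^2\big].$$

The sum over pairs is at most $C(TmS/k+\nu T^2(S+k))\le C\epsilon m\nu T$. □

Write $x^{i\to s}$ for $x$ with entry $i$ set to $s$. Define a cutoff $U_i$ and a weight $\gamma_i$ by

$$\Lambda_i=\max_{s\in\mathcal X}\Big\|\log\frac{h(x^{i\to s})}{h(x^i)}\Big\|,\qquad U_i=(1-\Lambda_i)_+,\qquad\gamma_i=U_i\,\frac{P(x^i)}{P(x)}.\tag{11}$$

**Lemma 3** *The product $P(x)\gamma_i$ does not depend on $x_i$. Moreover, $0\le\gamma_i\le\min(1,a_{t,i})$ for all $t$, and $\sum_i\mathbb E\gamma_i\ge m(1-C\epsilon)$.*

*Proof* The first claim follows from (11), where we set $\gamma_i=0$ whenever $U_i=0$. If $U_i>0$, both $\gamma_i$ and $\gamma_i/a_{t,i}$ are at most $(1-\Lambda_i)e^{\Lambda_i}\le1$.

For the last claim, fix the entries other than $i$. Let $\mathbb E_s$ be expectation over the messages when entry $i$ is $s\in\mathcal X\cup\{0\}$. For $s\in\mathcal X$, let $Z_s$ be the minimum of $1$ and the norm indexed by $s$ in (11). The conditional mean of $1-\gamma_i$ equals $\mathbb E_0(1-U_i)$, which is at most $\sum_s\mathbb E_0Z_s$.

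The total variation distance between the laws indexed by $0$ and $s$ is $\mathbb E_s(1-\prod_ta_{t,i})_+\le\mathbb E_sZ_s$. Thus $\mathbb E_0Z_s\le2\mathbb E_sZ_s$.

When $x_i=s$ we also have $Z_s\le2\|a_i-1\|$. This is clear if $\|a_i-1\|\ge1/2$. Otherwise it follows from $|\log a-(a-1)|\le(a-1)^2$ for $|a-1|\le1/2$. Averaging gives $1-\mathbb E\gamma_i\le C\,\mathbb E\|a_i-1\|$. Now sum over $i$ and use Cauchy–Schwarz and Lemma 2. □

### 4.3 Cancellation Between Pairs of Users

The next lemma is a discrete counterpart of the cancellation in the second-moment formula for Skorokhod integrals [27]. The dependence of $U_i$ on $x_j$ enters only through its product with the dependence of $U_j$ on $x_i$.

**Lemma 4** *For $i\ne j$,*

$$\Big|\mathbb E\Big[g(x_i)g(x_j)\gamma_i\gamma_j\Big(1+\sum_t\rho_{t,ij}\Big)\Big]\Big|\le C\,\mathbb EY_{ij}.\tag{12}$$

*Proof* Fix all entries except $z=(x_i,x_j)=(s,s')\in(\mathcal X\cup\{0\})^2$. Call $z$ *full* if neither entry is $0$. We index $h_t$ and $P^t$ by $z$. For full $z$ we also write $V_z,\rho_z,D_z,Y_z$ for the quantities of the pair $(i,j)$, and $\mathbb E_z$ for expectation under $P_z$. Sums and maxima over $z$ below run over full pairs. Since $\alpha$ has full support, it suffices to bound the conditional expectation in (12) by $C\sum_z\mathbb E_zY_z$.

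Define the sequences

$$\lambda_{ss'}=\log\frac{h_{ss'}}{h_{0s'}},\qquad\lambda'_{ss'}=\log\frac{h_{ss'}}{h_{s0}},\qquad\omega_{ss'}=\log\frac{h_{ss'}h_{00}}{h_{0s'}h_{s0}},$$

and let $\Omega^t=\max_z\|\omega_z\|_t$ and $\Omega=\Omega^T$. For full $z=(s,s')$, wherever the probabilities involved are positive,

$$\omega_z=\lambda_{ss'}-\lambda_{s0}=\lambda'_{ss'}-\lambda'_{0s'}=\log(1+\rho_z).\tag{13}$$

Call a full pair $(s,s')$ *active at time $t$* if $\|\lambda_{rs'}\|_t<1$ and $\|\lambda'_{sr}\|_t<1$ for every $r\in\mathcal X$. A pair that is active at time $t$ is active at all earlier times. The cutoff $U_i$ depends on $z$ only through $s'$, and $U_j$ only through $s$. The pair is active at time $T$ exactly when $U_i(s')U_j(s)>0$.

*Step 1: two deterministic facts.*

(a) Suppose that some pair is active at time $t$ and that $\Omega^t\le1$. By (13) and the triangle inequality, all the sequences $\lambda$ and $\lambda'$ have $\|\cdot\|_t\le3$. Consequently the likelihoods $P_z^t$ of all pairs, full or not, are positive and within a factor $C$ of one another.

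(b) Suppose that $z$ is full and $\|\lambda_z\|_t,\|\lambda'_z\|_t\le C$. For $u\le t$ we have $\rho_{u,z}=V_{u,z}\exp(\lambda_{u,z}+\lambda'_{u,z})$, and so

$$|\rho_{u,z}-V_{u,z}|\le C|V_{u,z}|\big(|\lambda_{u,z}|+|\lambda'_{u,z}|\big).$$

Cauchy–Schwarz now gives $\|\rho_z\|_t\le C\sqrt{Y_z^t}$.

*Step 2: the size of $\Omega$.* We claim that for every full pair $z^\circ$,

$$\mathbb E_{z^\circ}\big[\min(\Omega,1)^2;\ z^\circ\text{ active at time }T\big]\le C\sum_z\mathbb E_zY_z.\tag{14}$$

Let $\tau$ be the first time at which $\Omega^t>1$, or $T$ if there is no such time. It is a stopping time for the messages, and $\min(\Omega,1)=\min(\Omega^\tau,1)$. We show that on every stopped message sequence for which $z^\circ$ is active at time $\tau$,

$$P^\tau_{z^\circ}\min(\Omega^\tau,1)^2\le C\sum_zP_z^\tau Y_z^\tau.\tag{15}$$

Terms with $P_z^\tau=0$ are read as zero. Summing (15) over the stopped sequences proves (14), since $Y_z^\tau\le Y_z$.

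By (a), all the likelihoods at time $\tau-1$ are comparable. Consider the last step, drop its time index, and put $h^\circ=h_{z^\circ}$. By activity, each full pair that shares a coordinate with $z^\circ$ has $h_z\le e^2h^\circ$. Hence (8) gives

$$h_{s0},\,h_{0s'}\le15h^\circ\quad(s,s'\in\mathcal X),\qquad h_{00}\le4h^\circ.$$

It also gives $h_z\ge h_{00}/4$ for every pair $z$, full or not. There are three cases.

1. Suppose $h_{00}<h^\circ/16$. At $z^\circ$ we have $b_{\tau,ij}<1/16$, while $a_{\tau,i},a_{\tau,j}\ge e^{-1}$ by activity. Thus $D_{\tau,z^\circ}\ge(e^{-1}-1/4)^2$, and (15) holds.

2. Suppose $h_{00}\ge h^\circ/16$ and some full $z=(s,s')$ has $h_z>120^2h^\circ$. Then
$$h_zD_{\tau,z}=\Big(\sqrt{h_{00}}-\sqrt{h_{0s'}h_{s0}/h_z}\Big)^2\ge h^\circ/64.$$
Thus $P_z^\tau Y_z^\tau\ge cP^\tau_{z^\circ}$, and (15) holds.

3. Otherwise all the probabilities at the last step are comparable with $h^\circ$. So all the $P_z^\tau$ are comparable, and (b) applies at time $\tau$ to every full $z$. Moreover $1+\rho_{u,z}\ge c$ for $u\le\tau$, so $|\omega_{u,z}-\rho_{u,z}|\le C\rho_{u,z}^2$. It follows that $\|\omega_z\|_\tau\le C(\sqrt{Y_z^\tau}+Y_z^\tau)$. Hence $\min(\Omega^\tau,1)^2\le C\max_zY_z^\tau$, and (15) holds.

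*Step 3: cancellation.* A complete message sequence contributes the following amount to the conditional expectation in (12):

$$\sum_{z=(s,s')}\alpha(s)\alpha(s')g(s)g(s')\,U_i(s')U_j(s)\,\frac{P_{0s'}P_{s0}}{P_{ss'}}\Big(1+\sum_t\rho_{t,z}\Big).\tag{16}$$

Only pairs active at time $T$ contribute, so assume that there is one, say $z^\circ$.

Suppose first that $\Omega\le1$. By (13), for every full $z$,

$$\frac{P_{0s'}P_{s0}}{P_{ss'}}\Big(1+\sum_t\rho_{t,z}\Big)=P_{00}\,e^{-\sum_t\omega_{t,z}}\Big(1+\sum_t(e^{\omega_{t,z}}-1)\Big)=P_{00}\big(1+O(\Omega^2)\big).$$

Up to an error $O(P_{00}\Omega^2)$, the sum (16) therefore factors as

$$P_{00}\Big(\sum_{s'}\alpha(s')g(s')U_i(s')\Big)\Big(\sum_s\alpha(s)g(s)U_j(s)\Big).$$

By (13), each cutoff varies by at most $2\Omega$ as its argument ranges over $\mathcal X$. Since $g$ has mean zero, each bracket is $O(\Omega)$. By (a), the sum (16) is thus $O(P_{z^\circ}\Omega^2)$.

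Suppose now that $\Omega>1$. By $\gamma_i,\gamma_j\le1$ and (b), the term of an active pair $z$ has absolute value at most

$$P_z\big(1+C\sqrt{Y_z}\big)\le CP_z\big(\min(\Omega,1)^2+Y_z\big).$$

Summing both cases over all message sequences and applying (14) completes the proof. □

*Proof of Theorem 4* Our substitute for the score is $W=\sum_ig(x_i)\gamma_i$. By the first claim of Lemma 3, $g(x_i)\gamma_i$ is orthogonal to every function of the messages and of the entries other than $i$. For the same reason, $\mathbb E[g(x_i)^2\gamma_i]=\sigma^2\mathbb E\gamma_i$. Therefore

$$\mathbb E[(G-\hat G)W]=\sigma^2\sum_i\mathbb E\gamma_i\ge m\sigma^2(1-C\epsilon).\tag{17}$$

Next apply $V_t\succeq0$ to the vector with entries $g(x_i)\gamma_i/a_{t,i}$, read as zero when $\gamma_i=0$. The inequality holds for each outcome separately, so the dependence of the weights on later messages causes no difficulty. Since $\gamma_i\le a_{t,i}$, we obtain

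$$-\sum_{i\ne j}g(x_i)g(x_j)\gamma_i\gamma_j\rho_{t,ij}\le\sum_ig(x_i)^2V_{t,ii}.$$

By (9), the right side has expectation at most $m\sigma^2\nu$. The diagonal terms of $\mathbb EW^2$ sum to at most $m\sigma^2$. Lemmas 4 and 2 now give

$$\mathbb EW^2\le m\sigma^2+m\sigma^2\nu T+C\sum_{i\ne j}\mathbb EY_{ij}\le m(1+\nu T)(\sigma^2+C\epsilon).\tag{18}$$

Combining (17) and (18) by Cauchy–Schwarz, and using $\sigma^4/(\sigma^2+C\epsilon)\ge\sigma^2-C\epsilon$, proves (6). □

### 4.4 From Relays to Federated Learning

*Proof of Theorem 1* Constants now depend on $\mathcal D$. Put $\delta=(SN/m^2)^{1/5}$. We may assume $\delta\le1/4$, since otherwise (5) is trivial for large $C$. We may also fix the seed. Let $\mathcal X$ be the support of $\mathcal D$, and let $x_i=f_i$.

*Linearization.* By the implicit function theorem, the minimizer of a mixture of the losses in $\mathcal X$ is a twice continuously differentiable function of the mixture weights. Its second derivative is bounded on the simplex. The empirical weights differ from their mean by a vector with fourth moment $O(m^{-2})$. Taylor's formula thus gives

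$$w_\star=w^\circ-\frac1m\sum_iA^{-1}\nabla f_i(w^\circ)+r,\qquad\mathbb E|r|^2\le\frac C{m^2}\le\frac{C\delta^5}{N_{\rm eff}}.\tag{19}$$

The last inequality uses $S\ge1$ and $N_{\rm eff}\le3N$. The function $g(\varphi)=-\langle v,A^{-1}\nabla\varphi(w^\circ)\rangle$ has mean zero and variance $\sigma_v^2=v^\top A^{-1}\Sigma A^{-1}v$. It is bounded uniformly in $v$, so Theorem 4 applies to it after a fixed rescaling.

*Simulation.* Group the rounds into $T=\lceil R/\ell\rceil$ stages of $\ell=\lceil\delta/q\rceil$ rounds, adding idle rounds at the end if necessary. A user appears in a stage with probability $p=1-(1-q)^\ell$. A player who sees these users and their losses can sample their round-by-round availability from its conditional law. It can then run the protocol through the stage and publish the resulting state. This relay has the same joint law of losses and output as the protocol.

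If $q\ge\delta$, then $p=q$ and $T=R$. If $q<\delta$, then $p\le\ell q\le2\delta$ and $\ell q\le\nu\le\ell q/(1-2\delta)$. In both cases $p\le1/2$ and

$$\nu\ge\delta,\qquad T\le\frac{CN}{\delta m},\qquad m(1+\nu T)\le(1+C\delta)N_{\rm eff}.\tag{20}$$

Take $k=\lceil S/\delta^2\rceil$. Since $S\le\delta^5m$, we have $k\le m/2$. By (20), $S/(\nu k)\le\delta$ and $T(S+k)/m\le C\delta^2$, so $\epsilon\le C\delta$. Theorem 4, applied to $\hat G=m\langle v,\hat w-w^\circ\rangle$, yields

$$\mathbb E\langle v,\hat w-w_\star+r\rangle^2\ge(\sigma_v^2-C\delta)/N_{\rm eff}.$$

The triangle inequality in $L^2$ and (19) prove (5).

*One uniform user per round.* Use stages of $\ell=\lfloor\delta m\rfloor$ draws, and put $p=\delta(1+\delta)$. Since $\delta^5m\ge1$, the relations (20) hold with $N_{\rm eff}=m+N$.

A player who sees at least $\ell$ users can simulate $\ell$ independent uniform draws exactly. It samples the pattern of repetitions and fills that pattern from a random ordering of the users it sees. By Chernoff's bound, the probability that some player sees too few users is at most

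$$Te^{-\delta^3m/4}\le Cm\,e^{-m^{2/5}/4}\le C/m^2.$$

Since $w_\star$ is bounded, we may clip $\langle v,\hat w\rangle$ to a fixed interval without increasing its error. Failed simulations then change the mean squared error by at most $C/m^2\le C\delta^5/N_{\rm eff}$, and the same argument proves (5). □

## 5 Conclusions

We determined how much persistent state a federated protocol needs in order to benefit from meeting the same users again. Until about $m/S$ epochs have passed, every $S$-bit protocol is subject to the statistical limit of an infinite population, whatever its step sizes, local solver or server acceleration. For mean estimation, FedProx attains that limit, and a sweep becomes exact a constant factor beyond the threshold. Under random availability and for large populations, the separation between the two families of splitting algorithms is therefore intrinsic.

The result has three limitations. The budget $S$ includes the model itself, so the bound is informative when the number of users is large compared with the number of stored bits times the number of epochs. The bound calls for a constant number of bits per user to gain anything in a constant number of epochs, which is less than the full vector per user kept by FedPi. Finally, independent availability is essential, since a prescribed ordering of the users permits exact averaging in one pass. The corresponding threshold for correlated availability, such as daily participation cycles, remains open.
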